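\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\eop}{\hfill$\Box$\par\bigskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Exact spectral resolution and optimal design\\ of multilayer neutron detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The counts in a multilayer neutron detector carry information on the wavelengths in the beam, since slow neutrons are absorbed earlier than fast ones. The existing statistical theory treats finitely many wavelengths and equal layers. We allow an arbitrary spectrum on a band $[a,b]$ and arbitrary layer thicknesses, and ask which detector measures the spectrum best.

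We derive the minimax Wasserstein risk of a given detector, with its exact asymptotic constant. We then minimise the risk over all detectors with $k$ layers, in every joint regime of $k$ and the number $n$ of neutrons, and give optimal thicknesses explicitly. To first order, layers help up to the sharp threshold $k=K(\theta)\log n/(\pi K(\sqrt{1-\theta^2}))$ and not beyond it, where $\theta=1-a/b$ and $K$ is the complete elliptic integral. When $k$ is proportional to $\log n$ and does not exceed the threshold, the optimal thickness profile is unique and equal layers are strictly suboptimal.
\end{abstract}

\section{Introduction}

A multilayer detector is a stack of boron-10 coatings, each of which reports how many neutrons it has absorbed. The absorption cross-section is proportional to the wavelength, so the decay of the counts along the stack reflects the spectrum of the beam. Anevski \textit{et al.} (2016) modelled the counts as a sequentially thinned Poisson process. For a monochromatic beam they proved asymptotic normality of the maximum likelihood estimator of the wavelength, and they studied how many layers a prescribed precision requires. They left discrete and continuous spectra for future work. Anevski \& Pastukhov (2018) treated a fixed number $s$ of spectral lines, using $2s-1$ equal layers.

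For a general spectrum, the problem is to invert a Laplace transform from noisy values at depths that the builder of the detector may choose. This choice involves a conflict. Closely spaced depths give the best resolution when the data are exact, but they amplify the counting noise. In this paper we resolve the conflict asymptotically, and so determine how many layers are useful, how thick they should be, and what precision they give.

Logarithmic rates for mixing densities in geometric and exponential mixtures, with ungrouped observations, were obtained by C.-H. Zhang (1995), Roueff \& Ryd\'en (2005) and Rebafka \& Roueff (2015). It is also known that $k$ moments determine a distribution up to a Wasserstein error of order $1/k$, cf.\ Kong \& Valiant (2017). These results suggest the rate $1/\min(k,\log n)$. A rate cannot settle the design problem, however, since sensible detectors differ only in the constant.

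Sampling points for Laplace inversion were compared numerically, within simple families, by Bertero \textit{et al.} (1984). Piscitelli \& Van Esch (2013) optimised layer thicknesses for detection efficiency under a known spectrum. K. Zhang (2026) determined how much mass can hide at a single rate, for a fixed design and deterministic error bars. We know of no earlier exact minimax risk, or minimax design, for an unrestricted spectrum.

Our first main result, Theorem \ref{thm1}, attaches an explicit bandwidth $\sigma$ to a detector and an exposure, and shows under mild conditions that the minimax risk is asymptotically $\pi/(2\sigma)$. The second, Theorem \ref{thm2}, finds the best of all detectors with $k$ layers. It places no regularity condition on the competing detectors.

Several of our tools are classical. Blaschke products enter the theory of approximation by exponentials in Ganelius \& Newman (1976). For finite intervals see von Golitschek (1975), and for the growth of the coefficients, which is what makes noise matter here, see Trefethen (2022). We use the Favard--Krein kernel, H\"ormander's estimate for the $\bar\partial$-equation and Le Cam's two-point method. Our selection of informative depths is a weighted Fekete problem, cf.\ Saff \& Totik (1997), and resembles the maximisation over subsets in Lax \& Levermore (1983).

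Section \ref{secmodel} sets up the model. Section \ref{secinf} treats first a given detector and then the optimal one. Section \ref{secnum} evaluates the constants for a typical band, and Section \ref{secconc} discusses the scope of the results. The proofs are collected in the Appendix.

\section{Scheme of a detector with unequal layers}\label{secmodel}

Fix $0<a<b$ and put
\[
r=\frac{b-a}{2},\qquad \theta=\frac{b-a}{b}.
\]
A Poisson number of neutrons, with unknown mean $\lambda$, arrives during the experiment. Their wavelengths are independent, with an unknown distribution $F$ on $[a,b]$. As in Anevski \textit{et al.} (2016), a neutron is either transmitted by a layer, or absorbed and counted in it. We choose the unit of thickness so that a layer of thickness $\tau$ transmits a neutron of wavelength $x$ with probability $e^{-\tau x}$.

A detector with $k$ layers is then a set of cumulative depths
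\[
T=\{0=t_0<t_1<\dots<t_k\}.
\]
We observe the numbers $X_1,\dots,X_k$ of neutrons absorbed in the layers. Neutrons that pass the whole stack are not observed. For a finite signed measure $\nu$ write $L_\nu(t)=\int e^{-tx}\,d\nu(x)$.

\begin{lem}\label{lempois}
The counts $X_j$ are independent Poisson variables with means $\lambda\{L_F(t_{j-1})-L_F(t_j)\}$.
\end{lem}

This is the multinomial thinning property of the Poisson distribution. We measure errors by the Wasserstein distance $W(F_1,F_2)=\int_a^b|F_1(x)-F_2(x)|\,dx$, identifying a distribution with its distribution function. The minimax risk of the detector $T$ at exposure $n\ge1$, and the best risk attainable with $k$ layers, are
\[
R_n(T)=\inf_{\hat F}\ \sup_{F,\ \lambda\ge n}\mathbb E\,W(\hat F,F),
\qquad R_{n,k}=\inf_{|T|=k+1}R_n(T).
\]
Our lower bounds use only $\lambda=n$, so the results also hold for a known intensity.

\section{Inference for the wavelength distribution}\label{secinf}

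\subsection{The resolution of a given detector}

For $\sigma>0$, a finite set $S\subset[0,\infty)$ and $t\ge0$, put $\rho(t)=\sqrt{t^2+\sigma^2}$ and
\begin{equation}\label{defZ}
\Sigma_\sigma(S)=\sum_{s\in S}\frac1{\rho(s)},\qquad
Z_\sigma(t,S)=\sqrt n\,e^{r\rho(t)-bt/2}\prod_{s\in S\setminus\{t\}}\frac{|t-s|}{\rho(t)+\rho(s)}.
\end{equation}
Informally, exact values of $L_F$ on $S$ determine the characteristic function of $F$ up to frequency $\sigma$ when $\Sigma_\sigma(S)\ge r$. The number $Z_\sigma(t,S)$ is the signal-to-noise ratio of what the depth $t$ adds to the other depths in $S$.

\begin{defn}
The set $S$ is readable at $\sigma$ if $Z_\sigma(t,S)\ge1$ for all $t\in S$. The bandwidth $\sigma_n(T)$ is the largest $\sigma$ for which some $S\subset T$ is readable at $\sigma$ and has $\Sigma_\sigma(S)\ge r$. It is zero if there is no such $\sigma$.
\end{defn}

The largest value exists because the conditions are closed and force $\sigma\le(k+1)/r$. Every factor of the product in (\ref{defZ}) is less than one, so subsets of a readable set are readable.

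Given $S$, $\sigma$ and a small $\eta\in(0,1/2)$, we estimate $F$ as follows. Let $Y(s)=\sum_{j:\,t_j>s}X_j$, and let the positive measure $M$ on $[a,b]$ minimise
\begin{equation}\label{fit}
\sum_{s\in S}e^{as/2}\,\bigl|L_M(s)-L_M(t_k)-Y(s)\bigr|.
\end{equation}
For $|S|\ge2$ the minimum is attained, since the fitted vectors form the cone over a compact convex set that omits the origin. Normalise $M$ to a probability measure $\tilde F$, chosen arbitrarily if $M=0$. With $\sigma_1=(1-\eta)\sigma$, put
\begin{equation}\label{kernel}
\Gamma(x)=\frac12+\frac1{2\sigma_1}\int_0^{\sigma_1}\cot\Bigl(\frac{\pi\omega}{2\sigma_1}\Bigr)\sin(\omega x)\,d\omega .
\end{equation}
The estimator $\hat F$ is the increasing rearrangement on $[a,b]$ of the function $\int\Gamma(\cdot-x)\,d\tilde F(x)$, truncated to $[0,1]$.

\begin{lem}\label{lemup}
Fix $C_0,\eps>0$ and let $\sigma\ge\sigma_0(a,b,C_0,\eps)$. If $S\subset T\cap[0,C_0\sigma]$ is readable at $\sigma$ and $\Sigma_\sigma(S)\ge r$, then
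\[
R_n(T)\le(1+\eps)\frac{\pi}{2\sigma}.
\]
\end{lem}

The converse has to cover arbitrarily thin layers. Let $Z^*_\sigma$ be defined as $Z_\sigma$, with $|t-s|$ replaced by $\max(|t-s|,\sigma^{-2})$.

\begin{lem}\label{lemlow}
Fix $0<\eps<\min(r,1/3)$ and let $\sigma\ge\sigma_0(a,b,\eps)$. If $S\subset T$ has $\Sigma_\sigma(S)\le r-\eps$, and $Z^*_\sigma(t,S)\le1$ for all $t\in T\setminus S$, then
\[
R_n(T)\ge(1-2\eps)\frac{\pi}{2\sigma}.
\]
\end{lem}

Both bounds are uniform in $n$ and $T$. Together they give the exact risk.

\begin{theorem}\label{thm1}
Let $(T,n)$ vary so that $\sigma_n(T)\to\infty$. Assume that $\min(t_k,\log n)=O(\sigma_n(T))$ and that every layer has thickness at least $\sigma_n(T)^{-2}$. Then
\[
R_n(T)\sim\frac{\pi}{2\sigma_n(T)}.
\]
\end{theorem}

The assumptions hold for the detector of Anevski \textit{et al.} (2016).

\begin{cor}\label{corequal}
Let $t_j=j\tau$ with $\tau>0$ fixed. Then Theorem \ref{thm1} applies whenever $k,n\to\infty$. There is a constant $c=c(a,b,\tau)>0$ such that, if also $k\le c\log n$, then
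\[
R_n(T)\sim\frac{\pi\sinh(r\tau)}{2k\tau}.
\]
\end{cor}

\subsection{The optimal detector}

Let $K$ and $E$ be the complete elliptic integrals, as functions of the modulus, and write $\bar q=\sqrt{1-q^2}$. For $0<q\le\theta$ define
\begin{align*}
A(q)&=qK(q)+(\theta-q)\frac{E(q)}{1-q^2}
 =\int_0^{\pi/2}\frac{\theta-q^3\sin^2\phi}{(1-q^2\sin^2\phi)^{3/2}}\,d\phi,\\
B(q)&=qK(\bar q)+(\theta-q)\frac{K(\bar q)-E(\bar q)}{1-q^2}
 =\int_0^{\pi/2}\frac{\theta\cos^2\phi+q\sin^2\phi}{\sqrt{\sin^2\phi+q^2\cos^2\phi}}\,d\phi .
\end{align*}
The natural coordinate for depth is $u=\arsinh(t/\sigma)$. Put
\[
Q(u)=\theta\cosh u-\sinh u,\qquad G(u)=-\log|\tanh(u/2)|,
\]
and let $G^\mu(u)=\int G(u-u')\,d\mu(u')$. If $u$ and $u_s$ are the coordinates of $t$ and $s$, then (\ref{defZ}) becomes
\begin{equation}\label{Zu}
\begin{split}
\Sigma_\sigma(S)&=\frac1\sigma\sum_{s\in S}\sech u_s,\\
\log Z_\sigma(t,S)&=\frac{\log n}2+\frac{b\sigma}2Q(u)-\sum_{s\in S\setminus\{t\}}G(u-u_s).
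\end{split}
\end{equation}
The optimal depths are distributed according to the measure
\begin{equation}\label{muq}
d\mu_q(u)=\frac{\cosh u\;Q(u-d)}{\pi\sqrt{\sinh u\,\sinh(2d-u)}}\,du,
\qquad 0<u<2d,\quad d=\artanh q,
\end{equation}
which is positive because $q\le\theta$. We write $\|\cdot\|$ for total variation.

\begin{lem}\label{lemeq}
On $(0,\theta]$ the function $A$ increases strictly from $\pi\theta/2$, and $B$ decreases strictly from $\infty$. Moreover
\[
\|\mu_q\|=\frac2\pi A(q),\qquad \int\sech\,d\mu_q=\theta,\qquad
G^{\mu_q}=B(q)+Q\ \text{ on }[0,2d].
\]
\end{lem}

The next lemma is the limiting form of the design problem. Its constraint is imposed only on the support of $\mu$, so the problem is not convex.

\begin{lem}\label{lemext}
Let $\mu$ be a finite positive measure with compact support in $[0,\infty)$, such that $G^\mu\le B(q)+Q$ on $\supp\mu$. If $q<\theta$, assume also that $\|\mu\|\le\|\mu_q\|$. Then $\int\sech\,d\mu\le\theta$, with equality only for $\mu=\mu_q$.
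\end{lem}

By Lemma \ref{lemeq}, the ratio $A/(\pi B)$ increases continuously from $0$ to
\[
\kappa^*=\frac{K(\theta)}{\pi K(\bar\theta)} .
\]
We may therefore define $q=q(n,k)$ and $\sigma^*=\sigma^*(n,k)$ by
\begin{equation}\label{defq}
\frac{A(q)}{\pi B(q)}=\min\Bigl(\frac k{\log n},\,\kappa^*\Bigr),\qquad
\sigma^*=\frac{\log n}{bB(q)} .
\end{equation}

\begin{theorem}\label{thm2}
Let $k\to\infty$ and $n\to\infty$, at arbitrary relative speed.
\begin{enumerate}
\item[(i)] The best risk over all detectors with $k$ layers is
\[
R_{n,k}\sim\frac{\pi}{2\sigma^*}=\frac{\pi b\,B(q)}{2\log n}.
\]
\item[(ii)] For $k\le\kappa^*\log n$ this risk is attained asymptotically by the detector
\begin{equation}\label{design}
t_j=\sigma^*\sinh u_j,\qquad \mu_q([0,u_j])=\frac jk\|\mu_q\|,\qquad j=0,\dots,k,
\end{equation}
where $u_j\in[0,2d]$. For larger $k$ it is attained by the detector (\ref{design}) for $\lfloor\kappa^*\log n\rfloor$ layers, followed by arbitrary further layers.
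\item[(iii)] Suppose that $k/\log n\to\kappa\in(0,\kappa^*]$, and let $q_0=\lim q$. If detectors $T$ with $k$ layers satisfy $R_n(T)\sim R_{n,k}$, then the empirical distribution of the points $\arsinh(t_j/\sigma^*)$ converges weakly to $\mu_{q_0}/\|\mu_{q_0}\|$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{corlayers}
Let $k,n\to\infty$.
\begin{enumerate}
\item[(i)] If $k=o(\log n)$, then $R_{n,k}\sim\pi(b-a)/(4k)$.
\item[(ii)] The best risk over all detectors, with any number of layers, is asymptotically $\pi(b-a)K(\bar\theta)/(2\log n)$. It can be attained asymptotically with $k$ layers if and only if $\liminf k/\log n\ge\kappa^*$.
\item[(iii)] If $k/\log n\to\kappa\in(0,\kappa^*]$, then $\liminf R_n(T)/R_{n,k}>1$ for detectors with $k$ equal layers, however the common thickness depends on $n$.
\end{enumerate}
\end{cor}

\section{A numerical illustration}\label{secnum}

The wavelengths considered by Anevski \textit{et al.} (2016) range from 2.4 to 4.9~\AA, so we take $b=2a$ and $\theta=1/2$. By Theorem \ref{thm2}, the efficient ways of reaching a small risk $\delta$ form the curve
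\[
k\sim\frac{bA(q)}{2\delta},\qquad \log n\sim\frac{\pi bB(q)}{2\delta},\qquad 0<q\le\theta .
\]
Some points on this curve are listed below.
\begin{center}
\begin{tabular}{l|ccccc}
$q$ & $0+$ & $0.1$ & $0.2$ & $0.3$ & $0.5$\\ \hline
$k/\log n$ & $0$ & $0.173$ & $0.210$ & $0.232$ & $0.249$\\
$k\delta/(b-a)$ & $0.785$ & $0.791$ & $0.803$ & $0.820$ & $0.843$\\
$\delta\log n/(b-a)$ & $\infty$ & $4.56$ & $3.82$ & $3.53$ & $3.39$
\end{tabular}
\end{center}
The detector that needs the fewest neutrons has only about 7\% more layers than are necessary with unlimited exposure. At the threshold, each further useful layer costs a factor $e^{1/\kappa^*}\approx56$ in the number of neutrons.

Away from the two ends of the detector (\ref{design}), the layer at coordinate $u$ has thickness asymptotic to
\[
\frac{2\pi\sqrt{\sinh u\,\sinh(2d-u)}}{b\,Q(u-d)}.
\]
Below the threshold the layers are therefore thin at both ends and thick in between. At the threshold the thickness is proportional to $\{\sinh u/\sinh(2d-u)\}^{1/2}$, and it increases from front to back.

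\section{Conclusions}\label{secconc}

The ability of a multilayer detector to measure a general spectrum is governed by one number, its bandwidth. Maximising the bandwidth gives the exact asymptotic relation between the number of layers, the exposure and the precision, together with a detector that attains it. The same conclusions hold for any grouped sample from an exponential mixture, with the bin boundaries in the role of the depths.

The results are first-order and concern the worst spectrum in the band. Since the precision improves only with $\log n$, lower-order terms may matter at practical exposures, and we have not estimated them. We have also taken the cross-section as known and kept the idealisation that every absorbed neutron is counted. Scattering and losses in thick coatings would change the optimal thicknesses.

\section{Appendix}

Constants $C,c>0$ may depend on $a,b$ and on the fixed parameters $C_0,\eps,\eta$, but not on $\sigma$, $n$, $S$ or $T$. We always take $\sigma$ large, and write $t=\xi+iy$.

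The map $t=\sigma\sinh\zeta$ takes the strip $|\Im\zeta|<\pi/2$ conformally onto
\[
\Omega=\mathbb C\setminus\{iy:|y|\ge\sigma\}.
\]
The function $\rho(t)=\sigma\cosh\zeta$ is holomorphic on $\Omega$, and
\begin{equation}\label{A1}
|\xi|\le\Re\rho\le|\xi|+\sigma,\qquad |\rho+\sigma|\ge\max(|\rho|,|t|,\sigma).
\end{equation}
For $s=\sigma\sinh u\ge0$, the function
\[
\beta_s(t)=\frac{t-s}{\rho(t)+\rho(s)}=\tanh\frac{\zeta-u}2
\]
maps $\Omega$ conformally onto the unit disc. It satisfies
\begin{equation}\label{A2}
\rho\,\beta_s'=\frac{1-\beta_s^2}2,\qquad
\log|\beta_s(i\omega)|=-\artanh\frac{\rho(i\omega)}{\rho(s)}\quad(|\omega|<\sigma).
\end{equation}
Put $\Pi=\prod_{s\in S}\beta_s$, $\Pi_s=\Pi/\beta_s$ and $\Phi(t)=\exp\{r\rho(t)-(a+b)t/2\}$. For $t\ge0$,
\begin{equation}\label{A3}
\Phi(t)\prod_{s\in S\setminus\{t\}}|\beta_s(t)|=n^{-1/2}e^{-at/2}Z_\sigma(t,S).
\end{equation}

\bigskip\noindent
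\textit{Proof of Lemma \ref{lemup}.}
After deleting points we may assume that $r\le\Sigma_\sigma(S)\le r+1/\sigma$. Then $r\sigma\le|S|\le C\sigma$. We use the estimator of Section \ref{secinf} with this $S$.

$(i)$ \emph{A stability inequality.} For a real signed measure $\nu$ on $[a,b]$ put
\[
N=\|\nu\|+\sqrt n\sum_{s\in S}e^{as/2}|L_\nu(s)-L_\nu(t_k)|.
\]
We claim that
\begin{equation}\label{stab}
\sup_{|\omega|\le\sigma_1}|L_\nu(i\omega)|\le C\sigma^{-5}N .
\end{equation}
Define
\[
I=\Phi\sum_{s\in S}\alpha_s\Pi_s,\qquad
\alpha_s=\frac{L_\nu(s)-L_\nu(t_k)}{\Phi(s)\Pi_s(s)}.
\]
Readability and (\ref{A3}) give $\sum|\alpha_s|\le N$. Let $\Pi^*(t)\le1$ be the largest modulus of a product of all but two of the $\beta_s(t)$, $s\in S$. We have $\rho\Phi'/\Phi=rt-(a+b)\rho/2$, and $|\rho\Pi_s'|\le|S|\Pi^*$ by (\ref{A2}). Hence (\ref{A1}) gives, on $\Omega$,
\begin{equation}\label{Ibound}
\Bigl|\frac{\rho I'}{(\rho+\sigma)\Phi}\Bigr|\le CN\Pi^*,\qquad
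\Bigl|\frac{\rho L_\nu'}{(\rho+\sigma)\Phi}\Bigr|\le b\|\nu\| .
\end{equation}
Thus $g=\rho(L_\nu-I)'/\{(\rho+\sigma)\Phi\}$ is holomorphic and bounded by $CN$ on $\Omega$.

The function $L_\nu-I$ is real on the real axis and equals $L_\nu(t_k)$ at every point of $S$. By Rolle's theorem, $g$ has a zero $z$ between each pair of consecutive points of $S$. The Schwarz lemma gives $|g|\le CN\prod_z|\beta_z|$. By (\ref{A2}), $|\beta_z(i\omega)|$ increases with $z$. Moving each $z$ to the next point of $S$ therefore gives $|g(i\omega)|\le CN\Pi^*(i\omega)$.

Let $|\omega|\le\sigma_1$. Then $\rho(i\omega)\ge\sqrt\eta\,\sigma$, and $c\le\rho(i\omega)/\rho(s)\le1$ for $s\in S$. Since $\artanh x\ge x(1+x^2/3)$ and $\Sigma_\sigma(S)\ge r$,
\[
|\Phi(i\omega)|\,\Pi^*(i\omega)\le
\exp\bigl\{r\rho(i\omega)-(1+c)(r\rho(i\omega)-2)\bigr\}\le Ce^{-c\sigma}.
\]
Combining the bound for $g$ with (\ref{Ibound}) gives $|L_\nu'(i\omega)|\le CNe^{-c\sigma}$. Hence $L_\nu(i\omega)$ varies by at most $C\sigma Ne^{-c\sigma}$ on $|\omega|\le\sigma_1$. Take a fixed smooth probability density $\psi$ supported in $[-1/2,1/2]$. Its Fourier transform decays rapidly and $a>0$, so $|\int L_\nu(i\sigma y)\psi(y)\,dy|\le C\sigma^{-5}\|\nu\|$. This proves (\ref{stab}).

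$(ii)$ \emph{The fitted measure.} Apply (\ref{stab}) to $\nu=M/\lambda-F$. Comparing $M$ with $\lambda F$ in (\ref{fit}) gives $N\le\|\nu\|+\Xi$, where
\[
\Xi=\frac{2\sqrt n}{\lambda}\sum_{s\in S}e^{as/2}|Y(s)-\mathbb EY(s)|.
\]
The variance of $Y(s)$ is at most $\lambda e^{-as}$, so $\mathbb E\,\Xi\le2|S|\le C\sigma$. Also $\|\nu\|\le2+|L_\nu(0)|\le2+C\sigma^{-5}N$, and therefore $N\le2(2+\Xi)$. Since $\|\tilde F-M/\lambda\|=|L_\nu(0)|$, the quantity $\Delta=\sup_{|\omega|\le\sigma_1}|L_{\tilde F-F}(i\omega)|$ satisfies $\mathbb E\Delta\le C\sigma^{-4}$.

$(iii)$ \emph{Smoothing.} The function (\ref{kernel}) is the classical best $L^1$ approximation of exponential type $\sigma_1$ to the unit step, and
\[
\int_{\mathbb R}|\Gamma-1_{[0,\infty)}|\,dx=\frac{\pi}{2\sigma_1},
\]
cf.\ Vaaler (1985), Section 2. Thus $\int\Gamma(\cdot-x)\,dF(x)$ is within $\pi/(2\sigma_1)$ of $F$ in $L^1$. Next, $|L_{\tilde F-F}(i\omega)|\le2b|\omega|$, and $\cot x\le1/x$ on $(0,\pi/2]$. Hence, uniformly,
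\[
\Bigl|\int\Gamma(\cdot-x)\,d(\tilde F-F)(x)\Bigr|
\le\frac1\pi\int_0^{\sigma_1}\min(\Delta,2b\omega)\frac{d\omega}\omega\le C\sqrt{\sigma\Delta}.
\]
Rearrangement does not increase the $L^1$ distance to an increasing function, cf.\ Chernozhukov \textit{et al.} (2009), and truncation to $[0,1]$ does not increase the distance to $F$. So $\mathbb E\,W(\hat F,F)\le\pi/(2\sigma_1)+C\sigma^{-3/2}$. Choose $\eta$ with $(1-\eta)^{-1}<1+\eps$. \eop

\noindent
\textit{Proof of Lemma \ref{lemlow}.}
Write $\Sigma=\Sigma_\sigma(S)$. In steps $(i)$--$(iii)$ we construct a real signed measure $\nu$ on $[a,b]$, with total mass zero and $\|\nu\|=1$, such that
\begin{gather}
\int_a^b|\nu([a,x])|\,dx\ge(1-\eps)\frac\pi{2\sigma},\label{nuW}\\
|L_\nu(t)|\le e^{-\eps\Re\rho(t)/2}\,|\Phi(t)\Pi(t)|\qquad(|y|\le1).\label{nuL}
\end{gather}
It will be a small perturbation of an alternating comb.

$(i)$ \emph{A subharmonic weight.} Let $v=\log|\Pi|+\Sigma\Re\rho$ on $\Omega$. It extends continuously by zero to the two slits. Put $x_0=\sum_{s\in S}s/\rho(s)^2\in[0,\Sigma]$. From $\beta_s'/\beta_s=\sigma^2/\{\rho\,(t\rho(s)-s\rho)\}$ we get
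\[
\frac{\beta_s'}{\beta_s}+\frac{t}{\rho\,\rho(s)}+\frac{s}{\rho(s)^2}
=\frac{\sigma^2}{\rho(s)^3}\,\frac1{t/\rho-s/\rho(s)} .
\]
Summing the real parts over $s\in S$ gives $\partial_\xi(v+x_0\xi)$.

Let $H=\{y^2\ge\sigma^2+\xi^2\}$. At points of $H$ with $\xi\ne0$ we have $\Re(\rho^2)\le0$, so $\Re(t^2/\rho^2)=1-\sigma^2\Re(\rho^{-2})\ge1$. Hence $|\Re(t/\rho)|\ge1>s/\rho(s)$. Moreover $\Re(t/\rho)=\Re\tanh\zeta$ has the sign of $\xi$. It follows that $\xi\,\partial_\xi(v+x_0\xi)\ge0$ there. Integrating horizontally from the slits gives
\begin{equation}\label{vlow}
v+x_0\xi\ge0\qquad\text{on }H.
\end{equation}
In particular, $v$ satisfies the sub-mean value inequality at the interior points of the slits. The two tips are removable, so $v$ is subharmonic on $\mathbb C$. By (\ref{A2}), $v\le0$ on the imaginary axis. By (\ref{A1}), $v-\Sigma|\xi|$ is bounded above. The Phragm\'en--Lindel\"of principle in each half-plane gives
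\begin{equation}\label{vup}
v\le\Sigma|\xi|\qquad\text{on }\mathbb C .
\end{equation}

$(ii)$ \emph{A $\bar\partial$-correction.} Put
\[
h=\Bigl(1-\frac\eps2\Bigr)\frac\pi{2\sigma},\qquad
m=\Bigl\lfloor\frac{\eps}{6h}\Bigr\rfloor,\qquad
P(t)=t^4e^{-x_0t}\sinh^m(ht).
\]
Let $\chi(t)=\chi_0(|y|-\sqrt{\sigma^2+\xi^2})$, where $\chi_0$ is a fixed smooth function that decreases from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. Then $\bar\partial\chi$ is bounded and supported in $H$.

We have $|\sinh(ht)|=e^{h|\xi|}|1-e^{-z}|/2$ with $z=2h(|\xi|+i|y|)$. For $t\in\supp\chi$, the point $z$ lies in the set $\{\Re z\ge0,\ 0\le\Im z\le(1-\eps/4)\pi+\Re z\}$. On this closed set $|1-e^{-z}|/2$ is less than one and tends to $1/2$ at infinity, so its supremum is less than one. Since $m\ge c\sigma$,
\begin{equation}\label{Pbound}
|P(t)|\le e^{-c\sigma}|t|^4e^{-x_0\xi+\eps|\xi|/6}\qquad\text{on }\supp\chi .
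\end{equation}

We now use Theorem 4.4.2 of H\"ormander (1990): if $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial U=f$ has a solution with
\[
\int|U|^2e^{-\varphi}(1+|t|^2)^{-2}\le\int|f|^2e^{-\varphi},
\]
the integrals being with respect to area. Take $f=P\bar\partial\chi$ and $\varphi=2v+2\eps|\xi|/3$. By (\ref{vlow}) and (\ref{Pbound}),
\begin{equation}\label{Ubound}
\int|U|^2e^{-2v-2\eps|\xi|/3}(1+|t|^2)^{-2}\le Ce^{-c\sigma}.
\end{equation}
By symmetrising we may assume that $U(\bar t)=\overline{U(t)}$. The function $\Psi=\chi P-U$ is entire and real on the real axis. The mean value inequality on unit discs, with (\ref{vup}), (\ref{Pbound}) and (\ref{Ubound}), gives
\begin{equation}\label{Psibound}
|\Psi(t)|\le Ce^{-c\sigma}(1+|t|^2)\,e^{(\Sigma+\eps/3)|\xi|}.
\end{equation}
In the strip $|y|<\sigma$ we have $\chi=1$, so $U/(\Pi e^{\Sigma\rho})$ is meromorphic there. It is locally square integrable by (\ref{Ubound}), and hence holomorphic. The mean value inequality for this quotient gives
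\begin{equation}\label{Upoint}
|U(t)|\le Ce^{-c\sigma}(1+|t|^2)\,|\Pi(t)|\,e^{\Sigma\Re\rho+\eps|\xi|/3}\qquad(|y|\le1).
\end{equation}

$(iii)$ \emph{The measure.} The entire function $D(t)=t^{-4}\sinh^5(ht)$ vanishes at $0$. For large $\sigma$ it satisfies $|D(t)|\le Ce^{\eps|\xi|/6}/(1+|t|^4)$. By (\ref{Psibound}) and the Paley--Wiener theorem, $D\Psi=L_{\nu_1}$ for a real measure $\nu_1$ on $[-r,r]$, of total mass zero, whose density has $L^2$ norm at most $Ce^{-c\sigma}$.

Further, $DP=e^{-x_0t}\sinh^{m+5}(ht)=L_{\nu_0}$. Here $\nu_0$ has alternating binomial weights on a progression of step $2h$ in $[-r,r]$, total mass zero, and $\|\nu_0\|=1$. If $w_j$ are the partial sums of its weights, then
\[
\int|\nu_0([-r,x])|\,dx=2h\sum_j|w_j|\ge h\sum_j|w_j-w_{j-1}|=h .
\]
Let $\nu$ be $(\nu_0-\nu_1)/\|\nu_0-\nu_1\|$, translated by $(a+b)/2$. Then (\ref{nuW}) holds for large $\sigma$. For $|y|\le1$ we have $L_{\nu_0-\nu_1}=DU$. So (\ref{nuL}) follows from (\ref{Upoint}), (\ref{A1}) and $\Sigma\le r-\eps$.

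$(iv)$ \emph{The effect on each layer.} For $p\ge0$ put
\[
\Theta(p)=n^{-1/2}e^{-ap/2-\eps\rho(p)/2},
\]
which is decreasing. Let $p\in T\setminus S$ and $|t-p|\le\rho(p)^{-3}$, so that $|\rho(t)-\rho(p)|\le1$. For $s\in S$ put $\delta_s=\max(|p-s|,\sigma^{-2})$. Then $\rho(s)\le\rho(p)+|p-s|\le2\rho(p)^3\delta_s$, whence $|t-s|\le\delta_s(1+2/\rho(s))$ and
\[
|\beta_s(t)|\le\frac{\delta_s}{\rho(p)+\rho(s)}\cdot\frac{1+2/\rho(s)}{1-1/\rho(s)} .
\]
The product of the last factors over $S$ is bounded, because $\Sigma\le r$. From (\ref{nuL}) and $Z_\sigma^*(p,S)\le1$ we conclude that $|L_\nu(t)|\le C\Theta(p)$ on this disc. At points of $S$, $L_\nu$ vanishes.

For a layer $[p,p']=[t_{j-1},t_j]$ it follows that
\begin{equation}\label{layer}
|L_\nu(p)-L_\nu(p')|\le C\min(p'-p,1)\,\rho(p)^3\,\Theta(p).
\end{equation}
Indeed, if $p'-p\ge\rho(p)^{-3}/4$, we bound the two values separately. If the layer is thinner and both ends are in $S$, the left side is zero. In the remaining case we apply Cauchy's estimate for $L_\nu'$ in the disc of radius $\rho(p)^{-3}/2$ about an end that is not in $S$.

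$(v)$ \emph{Two spectra.} Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition. Let $F_\pm$ be $2(1-\eps)\nu_\pm$ plus an atom of mass $\eps$ at $a$. These are probability measures, and $W(F_+,F_-)\ge(1-\eps)^2\pi/\sigma$ by (\ref{nuW}).

Take $\lambda=n$. Because of the atom, the mean counts $m_j^\pm$ in the layer $[p,p']$ are at least $cne^{-ap}\min(p'-p,1)$. By Lemma \ref{lempois} and (\ref{layer}), the Kullback--Leibler divergence between the two laws of the data is at most
\begin{align*}
\sum_j\frac{(m_j^+-m_j^-)^2}{m_j^-}
&\le C\sum_j\min(t_j-t_{j-1},1)\,\rho(t_{j-1})^6e^{-\eps\rho(t_{j-1})}\\
&\le C\int_0^\infty\rho(t)^6e^{-\eps\rho(t)}\,dt .
\end{align*}
This tends to zero as $\sigma\to\infty$, and so does the total variation distance. Le Cam's two-point inequality gives $R_n(T)\ge\frac12W(F_+,F_-)(1-o(1))$. The lemma follows, since $(1-\eps)^2>1-2\eps$. \eop

\noindent
\textit{Balanced sets.}
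Call $S\subset T$ balanced at $\sigma$ if $Z_\sigma^*(t,S)\ge1$ for $t\in S$ and $Z_\sigma^*(t,S)\le1$ for $t\in T\setminus S$. Such a set always exists. Indeed, let $S\subset T$ maximise
\[
\prod_{s\in S}\sqrt n\,e^{r\rho(s)-bs/2}
\prod_{s,s'\in S,\ s<s'}\frac{\max(|s-s'|,\sigma^{-2})}{\rho(s)+\rho(s')} .
\]
Adding a point $t$ multiplies this expression by $Z_\sigma^*(t,S)$, and removing a point $t$ divides it by $Z_\sigma^*(t,S)$.

We need two elementary bounds. Since $Z_\sigma\le Z^*_\sigma\le\sqrt n\,e^{r\sigma-at/2}$, every point $t$ of a readable or balanced set satisfies
\begin{equation}\label{depth}
t\le(\log n+2r\sigma)/a .
\end{equation}
Also, for each $C_0$ there is $c_0>0$ such that
\begin{equation}\label{factor}
\frac{\max(|t-s|,\sigma^{-2})}{\rho(t)+\rho(s)}\le e^{-c_0}\qquad(0\le s,t\le C_0\sigma).
\end{equation}

\bigskip\noindent
\textit{Proof of Theorem \ref{thm1}.}
By the assumptions and (\ref{depth}), there is $C_0$ such that, for all $\sigma\ge\sigma_n(T)$, every subset of $T$ that is readable at $\sigma$ lies in $[0,C_0\sigma]$. Lemma \ref{lemup} gives the upper bound.

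For the lower bound fix $0<\eta<\min(1/2,c_0/3)$. Put $\sigma=(1+2\eta)\sigma_n(T)$ and $\sigma'=(1-\eta)\sigma>\sigma_n(T)$. Let $S$ be balanced at $\sigma$. The assumption on the thicknesses gives $Z_\sigma^*=Z_\sigma$ on $T$, so $S$ is readable. By Lemma \ref{lemlow}, and since $\eta$ is arbitrary, it suffices to show that $\Sigma_\sigma(S)\le r-\eps$ eventually, for all sufficiently small $\eps>0$.

Suppose that $\Sigma_\sigma(S)>r-\eps$, and delete any $\lceil\eps\sigma\rceil$ points of $S$ to obtain $S'$. For $t\in S'$ we have $\Sigma_\sigma(S'\setminus\{t\})\ge r-3\eps$, and $\log Z_\sigma(t,S')\ge c_0\eps\sigma$ by (\ref{factor}). Differentiating (\ref{defZ}) gives the identity
\[
\frac{\partial}{\partial\sigma}\log Z_\sigma(t,S')
=\frac\sigma{\rho(t)}\bigl\{r-\Sigma_\sigma(S'\setminus\{t\})\bigr\}.
\]
This derivative is at most $3\eps$ throughout $[\sigma',\sigma]$. Hence $\log Z_{\sigma'}(t,S')\ge(c_0-3\eta)\eps\sigma\ge0$, and $S'$ is readable at $\sigma'$. Moreover
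\[
\Sigma_{\sigma'}(S')\ge\Bigl(1-\frac{\eta}{1+C_0^2}\Bigr)^{-1/2}(r-3\eps)\ge r
\]
if $\eps$ is small. This contradicts $\sigma'>\sigma_n(T)$. \eop

\noindent
\textit{Proof of Corollary \ref{corequal}.}
Here constants may depend on $\tau$. Let $S=\{0,\tau,\dots,m\tau\}$ with $m\le k$, and let $\sigma$ solve $\Sigma_\sigma(S)=r$. The sum differs from $\tau^{-1}\arsinh(m\tau/\sigma)$ by at most $1/\sigma$, so $\sigma\sim m\tau/\sinh(r\tau)$ as $m\to\infty$. Since $j!\,(m-j)!\ge2^{-m}m!$, we have $Z_\sigma(j\tau,S)\ge\sqrt n\,e^{-Cm}$. Thus $S$ is readable when $m\le c\log n$.

It follows that $\sigma_n(T)\ge c\min(k,\log n)$, which verifies the assumptions of Theorem \ref{thm1}. If $m=k$ is allowed, then $\sigma_n(T)=\sigma$, because $\Sigma_{\sigma'}(T)<r$ for $\sigma'>\sigma$. \eop

\noindent
\textit{Proof of Lemma \ref{lemeq}.}
$(i)$ \emph{Monotonicity.} The standard differentiation formulas give
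\begin{align*}
\frac d{dq}\{qK(q)\}&=\frac{E(q)}{1-q^2}
=\int_0^{\pi/2}\frac{d\phi}{(1-q^2\sin^2\phi)^{3/2}}=:A_1(q),\\
\frac d{dq}\{qK(\bar q)\}&=\frac{K(\bar q)-E(\bar q)}{1-q^2}
=\int_0^{\pi/2}\frac{\cos^2\phi\,d\phi}{\sqrt{\sin^2\phi+q^2\cos^2\phi}}=:B_1(q).
\end{align*}
Hence $A'=(\theta-q)A_1'>0$ and $B'=(\theta-q)B_1'<0$ for $q<\theta$. The limits at zero are read off from the integrals defining $A$ and $B$.

$(ii)$ \emph{The two integrals.} With $w=u-d$ we have $\sinh u\,\sinh(2d-u)=\sinh^2d-\sinh^2w$. Dropping odd terms,
\begin{align*}
\int\sech\,d\mu_q&=\frac\theta\pi\int_{-d}^d\frac{\cosh w\,dw}{\sqrt{\sinh^2d-\sinh^2w}}=\theta,\\
\|\mu_q\|&=\frac1\pi\int_{-d}^d\frac{\theta\cosh d\cosh^2w-\sinh d\sinh^2w}{\sqrt{\sinh^2d-\sinh^2w}}\,dw .
\end{align*}
The substitution $\tanh w=q\sin\phi$ turns the last expression into $2A(q)/\pi$.

$(iii)$ \emph{The potential.} We use the following form of Cauchy's formula. Let $g$ be holomorphic near the closed strip $|\Im\zeta|\le\pi/2$ with $[0,2d]$ removed, and bounded at infinity. Assume that $g(\bar\zeta)=\overline{g(\zeta)}$ and $g(u+i\pi/2)=-g(u-i\pi/2)$. Assume also that $g$ has continuous boundary values $g_+$ from above on $(0,2d)$, and at most inverse square root singularities at $0$ and $2d$. Then
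\begin{equation}\label{cauchy}
g(\zeta)=-\frac1\pi\int_0^{2d}\frac{\Im g_+(u)}{\sinh(\zeta-u)}\,du .
\end{equation}
To see this, integrate $g(z)/\sinh(z-\zeta)$ over the boundary of the slit strip. The contributions of the two horizontal lines cancel.

Let $J(\zeta)=\{\sinh^2(\zeta-d)-\sinh^2d\}^{1/2}$, with the branch asymptotic to $\sinh(\zeta-d)$ at both ends of the strip. Then $J(\zeta+i\pi)=-J(\zeta)$ and $J_+=i|J|$. Put
\[
f(\zeta)=\frac{\cosh\zeta\;Q(\zeta-d)}{J(\zeta)} .
\]
As $\Re\zeta\to\pm\infty$, both $f$ and $Q'$ equal $(\pm\theta-1)\cosh\zeta+o(1)$. So (\ref{cauchy}) applies to $f-Q'$, and gives
\[
f(\zeta)-Q'(\zeta)=\int\frac{d\mu_q(u)}{\sinh(\zeta-u)} .
\]

The kernel $G(\zeta-u)$ is the Green function of the strip, and the derivative of $\log\tanh(\zeta/2)$ is $1/\sinh\zeta$. Hence, off $[0,2d]$, the function $V=\Re Q-G^{\mu_q}$ is locally the real part of a primitive of $f$. It is continuous on the closed strip, since the density of $\mu_q$ is in $L^{3/2}$, and it vanishes on the boundary lines. It is constant on $[0,2d]$ because $f_+$ is imaginary. Integrating vertically from $d$,
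\begin{align*}
-V(d)&=\int_0^{\pi/2}\Re\{if(d+i\phi)\}\,d\phi\\
&=\int_0^{\pi/2}\frac{\theta\cosh d\cos^2\phi+\sinh d\sin^2\phi}{\sqrt{\sin^2\phi+\sinh^2d}}\,d\phi=B(q).
\end{align*}
This proves the last identity. \eop

\noindent
\textit{Proof of Lemma \ref{lemext}.}
We keep the notation of the previous proof.

\textbf{Case A:} $\supp\mu\subset[0,2d]$, or $q=\theta$. If $q=\theta$, then $V'=f<0$ on $(2d,\infty)$, so $G^{\mu_q}\ge B(q)+Q$ on all of $[0,\infty)$. In both situations, therefore, $G^\mu\le G^{\mu_q}$ on $\supp\mu$.

The domination principle states that a Green potential of finite energy which is bounded by another Green potential on the support of its measure is bounded by it everywhere, cf.\ Saff \& Totik (1997), Section II.5. Our $\mu$ has finite energy by hypothesis. Thus $G^{\mu_q}-G^\mu$ is nonnegative and harmonic in the upper half of the strip, and it vanishes on the upper boundary line.

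Since $G(i\phi-u)=\artanh(\cos\phi/\cosh u)$, its inner normal derivative at $i\pi/2$ is $\theta-\int\sech\,d\mu$. This number is therefore nonnegative. If it is zero, Hopf's lemma and symmetry give $G^\mu=G^{\mu_q}$ off the real axis, and hence $\mu=\mu_q$.

\textbf{Case B:} $q<\theta$ and $u^*=\max\supp\mu>2d$. We first extend the constraint to the gaps of the support, by showing that
\begin{equation}\label{gaps}
G^\mu\le B(q)+Q\qquad\text{on }(-\infty,u^*].
\end{equation}
Let $V_\mu=Q-G^\mu$, and consider a component of $(-\infty,u^*)\setminus\supp\mu$. We have $Q''=Q$. The expansion $G(u)=2\sum_{j\text{ odd}}e^{-j|u|}/j$ shows that $G''\ge G$ away from zero. Hence $V_\mu''\le V_\mu$ on the component, and $V_\mu$ has no negative local minimum there.

By monotone and dominated convergence, $V_\mu$ is continuous up to each finite end of the component, where $V_\mu\ge-B(q)$. Also $V_\mu\to+\infty$ at $-\infty$. Since $B(q)>0$, (\ref{gaps}) follows. In particular $G^\mu\le G^{\mu_q}$ on $[0,2d]$.

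Next we construct a dual measure. Put $\alpha=\tanh2d$ and
\[
f_1(\zeta)=-\frac{J(\zeta)\,(1+\frac\alpha2\coth\zeta)}{\sqrt{\cosh2d}\,\cosh^2\zeta}.
\]
Near $\pm i\pi/2$ we have $J=\sqrt{\cosh2d}\,\sinh\zeta\,\sqrt{1-\alpha\coth\zeta}$, and so
\[
f_1(\zeta)=\sech'(\zeta)\{1+O(\coth^2\zeta)\}.
\]
Thus $f_1-\sech'$ has no poles, and (\ref{cauchy}) applies to it. Since $\Im f_{1+}<0$ on $(0,2d)$,
\[
f_1(\zeta)-\sech'(\zeta)=\int\frac{d\gamma(u)}{\sinh(\zeta-u)}
\]
for a finite positive measure $\gamma$ on $[0,2d]$. As before, $V_1=\sech-G^\gamma$ equals a constant $c_1$ on $[0,2d]$. On $(2d,\infty)$ its derivative is $f_1<0$, and it tends to zero at infinity. Hence $c_1>0$, and $V_1<c_1$ on $(2d,\infty)$, a set to which $\mu$ gives positive mass. By the symmetry of $G$,
\begin{align*}
\int\sech\,d\mu&=\int V_1\,d\mu+\int G^\mu\,d\gamma\\
&<c_1\|\mu_q\|+\int G^{\mu_q}\,d\gamma=\int\sech\,d\mu_q=\theta .
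\end{align*}
The inequality is thus strict in this case. \eop

\noindent
\textit{Proof of Theorem \ref{thm2}.}
\emph{The upper bound.} Let $k\le\kappa^*\log n$ and $\sigma=\sigma^*$, and let $T$ be given by (\ref{design}). By (\ref{defq}) and Lemma \ref{lemeq}, each interval $[u_{i-1},u_i]$ has $\mu_q$-measure $2/(b\sigma)$, and $\sigma=\pi k/(bA(q))\to\infty$.

Fix $j$. To each $u_i\ne u_j$ assign the adjacent interval on the side facing $u_j$. These intervals do not overlap, and $G$ decreases with distance. Hence
\[
\sum_{i\ne j}G(u_j-u_i)\le\frac{b\sigma}2G^{\mu_q}(u_j)=\frac{\log n}2+\frac{b\sigma}2Q(u_j).
\]
By (\ref{Zu}), $T$ is readable at $\sigma$. Since $\sech$ decreases on $[0,\infty)$, we also have $\Sigma_\sigma(T)\ge(b/2)\int\sech\,d\mu_q=r$. Finally, $t_k\le\sigma\sinh(2\artanh\theta)$. Lemma \ref{lemup} gives $R_n(T)\le(1+o(1))\pi/(2\sigma^*)$.

For $k>\kappa^*\log n$, note that extra layers cannot increase the risk, and that $q(n,\lfloor\kappa^*\log n\rfloor)\to\theta$.

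\emph{The lower bound.} Take any sequence of detectors with $k$ layers. It suffices to argue along subsequences, so we assume that $q\to q_0\in[0,\theta]$. If $q_0=0$, then $\sigma^*\sim k/r$. In that case apply Lemma \ref{lemlow} with $S=T$ and $\sigma=(k+1)/(r-\eps)$, and let $\eps\to0$.

Suppose now that $q_0>0$. Take any $\sigma$ with $\sigma/\sigma^*\to\ell\in[1,\infty)$, and let $S$ be balanced at $\sigma$. Let $\mu^{(n)}$ put mass $2/(b\sigma)$ at each point $\arsinh(s/\sigma)$, $s\in S$. By (\ref{depth}), the supports of these measures are uniformly bounded. By (\ref{factor}), $c_0(|S|-1)\le\frac12\log n+r\sigma$, so their masses are bounded too. Along a subsequence, $\mu^{(n)}$ converges weakly to some $\mu$, and
\begin{equation}\label{Siglim}
\Sigma_\sigma(S)\to\frac b2\int\sech\,d\mu .
\end{equation}

Fix $\Lambda>0$. As soon as $\log(2\sigma^3)\ge\Lambda$, the inequality $Z_\sigma^*\ge1$ on $S$ implies that, for $u\in\supp\mu^{(n)}$,
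\[
\int\min\{G(u-u'),\Lambda\}\,d\mu^{(n)}(u')\le\frac{\log n+2\Lambda}{b\sigma}+Q(u).
\]
The truncated kernel is uniformly continuous, and each point of $\supp\mu$ is a limit of such points $u$. Letting $n\to\infty$ and then $\Lambda\to\infty$ gives
\begin{equation}\label{limcon}
G^\mu\le B(q_0)/\ell+Q\qquad\text{on }\supp\mu .
\end{equation}
If $q_0<\theta$, then also $\|\mu\|\le\lim2(k+1)/(b\sigma)=\|\mu_{q_0}\|/\ell$. Thus $\mu$ satisfies the hypotheses of Lemma \ref{lemext} with $q=q_0$.

If $\ell>1$, then (\ref{limcon}) and Lemma \ref{lemeq} show that $\mu\ne\mu_{q_0}$. So the limit in (\ref{Siglim}) is strictly less than $b\theta/2=r$. Lemma \ref{lemlow} then applies for every small $\eps$, and gives $R_n(T)\ge(1-o(1))\pi/(2\ell\sigma^*)$. Letting $\ell\downarrow1$ completes the proof of parts (i) and (ii).

\emph{Uniqueness.} Assume the conditions of part (iii). For small fixed $\eps$, a set $S$ balanced at $\sigma=(1-3\eps)\sigma^*$ must eventually have $\Sigma_\sigma(S)>r-\eps$. Otherwise Lemma \ref{lemlow} would contradict $R_n(T)\sim\pi/(2\sigma^*)$.

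Letting $\eps\to0$ slowly, we obtain $\sigma\sim\sigma^*$ and balanced sets with $\liminf\Sigma_\sigma(S)\ge r$. By (\ref{Siglim}), (\ref{limcon}) and Lemma \ref{lemext}, every subsequential limit of $\mu^{(n)}$ equals $\mu_{q_0}$. Since $2k/(b\sigma^*)\to\|\mu_{q_0}\|$, this forces $|S|\sim k$. Hence $S$ contains all but $o(k)$ points of $T$, and part (iii) follows. \eop

\noindent
\textit{Proof of Corollary \ref{corlayers}.}
In (i) we have $q\to0$ and $\sigma^*\sim k/r$. For (ii), note that $R_{n,k}$ does not increase with $k$, that $B(\theta)=\theta K(\bar\theta)$, and that $B(q)>B(\theta)$ for $q<\theta$. The claim then follows from Theorem \ref{thm2}(i).

For (iii), observe that with equal layers, any weak limit of the empirical distribution of $t_j/\sigma^*$ is uniform on an interval or concentrated at zero. The image of $\mu_{q_0}$ under $\sinh$ has a density that is unbounded near zero. By Theorem \ref{thm2}(iii), no subsequence can satisfy $R_n(T)\sim R_{n,k}$. \eop

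\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anevski, D., Hall-Wilton, R., Kanaki, K. \& Pastukhov, V. (2016). A stochastic process approach to multilayer neutron detectors. arXiv:1612.01934.

Anevski, D. \& Pastukhov, V. (2018). Estimating the distribution of marks of a homogeneous marked Poisson process. arXiv:1808.09448.

Bertero, M., Boccacci, P. \& Pike, E. R. (1984). On the recovery and resolution of exponential relaxation rates from experimental data, II. \textit{Proc. R. Soc. Lond. A} 393, 51--65.

Chernozhukov, V., Fern\'andez-Val, I. \& Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. \textit{Biometrika} 96, 559--575.

Ganelius, T. \& Newman, D. J. (1976). M\"untz--Jackson theorems in all $L^p$ spaces with unrestricted exponents. \textit{Amer. J. Math.} 98, 295--309.

von Golitschek, M. (1975). Linear approximation by exponential sums on finite intervals. \textit{Bull. Amer. Math. Soc.} 81, no.~2.

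H\"ormander, L. (1990). \textit{An Introduction to Complex Analysis in Several Variables}, 3rd edn. North-Holland.

Kong, W. \& Valiant, G. (2017). Spectrum estimation from samples. \textit{Ann. Statist.} 45, 2218--2247.

Lax, P. D. \& Levermore, C. D. (1983). The small dispersion limit of the Korteweg--de Vries equation, I. \textit{Comm. Pure Appl. Math.} 36, 253--290.

Piscitelli, F. \& Van Esch, P. (2013). Analytical modeling of thin film neutron converters and its application to thermal neutron gas detectors. arXiv:1302.3153.

Rebafka, T. \& Roueff, F. (2015). Nonparametric estimation of the mixing density using polynomials. arXiv:1002.4516v2.

Roueff, F. \& Ryd\'en, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. \textit{Ann. Statist.} 33, 2066--2108.

Saff, E. B. \& Totik, V. (1997). \textit{Logarithmic Potentials with External Fields}. Springer.

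Trefethen, L. N. (2022). Spectacularly large expansion coefficients in M\"untz's theorem. arXiv:2208.04176.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \textit{Bull. Amer. Math. Soc.} 12, 183--216.

Zhang, C.-H. (1995). On estimating mixing densities in discrete exponential family models. \textit{Ann. Statist.} 23, 929--945.

Zhang, K. (2026). How much rate heterogeneity can finite kinetic data hide? arXiv:2611.36950.

\endgroup
\end{document}
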